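# Gaussian multiplicative chaos in the homology of random intersections of quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the real projective variety cut out by a fixed number $k\ge2$ of independent Gaussian (GOE) quadrics in $N$ variables. The eigenvalue counting field of the associated pencil converges, in every negative Sobolev space, to a log-correlated Gaussian field on the sphere $S^{k-1}$. We prove that for $|a|<\sqrt{k-1}$, the mod 2 Betti number of the variety in degree $N/2-(a/\pi+o(1))\log N$, divided by its mean, converges in law to the total mass of a Gaussian multiplicative chaos of this field.

## 1. Introduction

Fix $k\ge2$, and let $Q_1,\dots,Q_k$ be independent $N\times N$ matrices from the Gaussian Orthogonal Ensemble (GOE). Their entries have variance $1/N$ off the diagonal and $2/N$ on it. We set $d=k-1$ and study the pencil and the counting field
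$$
H(\omega)=\sum_{l=1}^k\omega_lQ_l,\qquad \mathfrak n_N(\omega)=\#\{m:\lambda_m(H(\omega))\le0\}-\frac N2,\qquad \omega\in S:=S^d .
$$

For a single Wigner matrix with smooth entries, Cipolloni and Lopatto [CLo26] treated the centered counting function and log-determinant as random distributions in the energy variable. They proved that in the bulk both converge to log-correlated Gaussian fields in $H^{-s}$, for each $s>0$; see [HKO01, FKS16] for earlier results on invariant ensembles. The exponential of a log-correlated field is a random measure, called Gaussian multiplicative chaos [Kah85]. For several ensembles it arises as the limit of powers of the characteristic polynomial or exponentials of the counting function [Web15, BWW18, Kiv20, CFLW21, CLa26]. In those results the exponential is part of the definition of the observable.

On the sphere, the counting field has a geometric meaning. By work of Agrachev [Agr90] (see also [AL12]), its superlevel sets control the homology of
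$$
X=\{[x]\in\mathbb{RP}^{N-1}:\langle x,Q_1x\rangle=\dots=\langle x,Q_kx\rangle=0\},
$$
which is the intersection of $k$ Kostlan quadrics. Lerario [Ler15] and Lerario and Lundberg [LL16] studied the Betti numbers $b_i(X)$. It is shown in [LL16] that $\mathbb Eb_i(X)\to1$ when $|i-N/2|\ge N^c$, and that the mean total Betti number for $k=2$ is $N+2\sqrt{N/\pi}+O(N^c)$. That paper conjectures that the middle degrees contribute order $N^{d/2}$ in general, and it poses their behavior as an open problem.

We determine the limit law of the individual middle Betti numbers, with coefficients in $\mathbb Z/2$. If $i=N/2-(a/\pi+o(1))\log N$ and $|a|<\sqrt d$, then
$$
\frac{b_i(X)}{\mathbb Eb_i(X)}\Longrightarrow\int_S :\!e^{\pi a\,h(\omega)}\!:\,d\omega ,
\tag{1.1}
$$
where $h$ is the limit of $\mathfrak n_N$ and the right side is the mass of its chaos. Thus for $a\neq0$ the Betti number is polynomially large but does not concentrate. This contrasts with the concentration of the number of nodal domains of random spherical harmonics [NS09]. For $a\ge0$, replacing the equations by inequalities gives the chaos mass of any convex spherical polytope, so the whole random measure can be read from homology.

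The proof has three parts. First, we write $b_i(X)$, up to a small relative error, as the integral over $S$ of a local density. This adapts the localization of Nazarov and Sodin [NS09], using persistent Betti numbers, whose stability and near-additivity are known in other settings [CEH07, HST18]. Second, we show that the local densities at two points interact only through mesoscopic linear statistics. The densities are supported on events of polynomially small probability, so the additive errors must be smaller than any power of $N$. We achieve this with monotone comparisons, based on resampling a block of the pencil and on the homogenization of Dyson Brownian motion [BEYY16, Bou22], which we use in the spirit of [LS22]. Third, we apply the truncated second moment method of Berestycki [Ber17]; see also [LOS18].

### Notations and conventions

We write $L=\log N$, and $d\omega$ is the uniform probability measure on $S$. The norm on $H^{-s}(S)$ is $\|(1-\Delta)^{-s/2}u\|_{L^2}$. Homology has coefficients in $\mathbb Z/2$, and $b=\sum_ib_i$. Eigenvalues are listed in increasing order.

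The symbol $O(N^{-\infty})$ denotes a quantity smaller than every power of $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-\infty})$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le N^cV$ w.o.p. for every $c>0$. Such bounds are uniform in deterministic parameters. When the quantities are $N^C$-Lipschitz in finitely many bounded parameters, a union bound makes them simultaneous in those parameters. We call this a *net argument*.

For $\omega,\omega'\in S$ we always write
$$
\rho=\langle\omega,\omega'\rangle,\qquad T=-\log\rho^2 ,
$$
and we ignore the null set of pairs with $\rho\in\{0,\pm1\}$.

## 2. Main Results

We first introduce the limiting objects.

**Definition 2.1** (Covariance kernels). Set
$$
K(q)=\frac1{\pi^2}\log\frac{1+q}{1-q},\qquad v(t)=K(e^{-t/2})=\frac1{\pi^2}\log\coth\frac t4 .
$$
Let $\mathcal P_n$ be independent centered Gaussian polynomials on $S$ with covariance $\rho^n$. For $r\ge0$, define
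$$
h_r=\frac{\sqrt2}{\pi}\sum_{n\text{ odd}}\frac{e^{-nr/2}}{\sqrt n}\,\mathcal P_n,\qquad h=h_0 .
$$

These fields satisfy
$$
\mathbb E\,h_r(\omega)h_{r'}(\omega')=K(\rho e^{-(r+r')/2})=\operatorname{sgn}(\rho)\,v(r+r'+T),
\tag{2.1}
$$
and $v(t)=\pi^{-2}\log(1/t)+O(1)$ for bounded $t$. In particular, $h$ is a random distribution with covariance $\frac2{\pi^2}\log\frac{|\omega+\omega'|}{|\omega-\omega'|}$. For $|\gamma|<\pi\sqrt d$, which is the subcritical range, we let $\mathcal M_\gamma$ be the Gaussian multiplicative chaos of $\gamma h$ with mean $d\omega$ (see [Sha16]).

**Theorem 2.2.** *Fix $k\ge2$ and $s>0$, and let $Q_1,\dots,Q_k$ be independent GOE matrices. Then $\mathfrak n_N\Rightarrow h$ in law in $H^{-s}(S)$.*

Theorem 2.2 is proved in Section 5. Our main theorem concerns the following sets.

**Definition 2.3** (Solution sets). A *polytope* $A\subset S$ is the intersection of $S$ with a closed convex polyhedral cone with nonempty interior. We allow $A=S$. Set
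$$
X_A=\{[x]\in\mathbb{RP}^{N-1}:\langle x,H(\omega)x\rangle\ge0\text{ for all }\omega\in A\}.
$$

Thus $X_S=X$. The polytope $\{\omega_1,\dots,\omega_p\ge0\}$ gives the solutions of $p$ quadratic inequalities and $k-p$ quadratic equations.

**Theorem 2.4.** *Fix $k\ge2$, $s>0$, a polytope $A$, and $a\in[0,\sqrt d)$. Let $Q_1,\dots,Q_k$ be independent GOE matrices, and let $i=i_N$ be integers such that*
$$
\frac{\pi(N/2-i)}{\log N}\to a .
$$
*Then $\mathbb Eb_i(X)=N^{(d-a^2)/2+o(1)}$, and*
$$
\Big(\mathfrak n_N,\ \frac{b_i(X_A)}{\mathbb Eb_i(X)}\Big)\Rightarrow\big(h,\ \mathcal M_{\pi a}(A)\big)
$$
*in law in $H^{-s}(S)\times\mathbb R$. The convergence holds jointly for finitely many choices of $(a,i,A)$.*

The proof occupies Sections 6–8. Almost surely $X$ is a closed manifold of dimension $N-1-k$. Since $h$ is odd, $\mathcal M_\gamma(S)=\mathcal M_{-\gamma}(S)$, so Poincaré duality gives (1.1) for negative $a$ as well. The range of $a$ is optimal up to its endpoint: for $a>\sqrt d$, Proposition 3.1 and (6.2) below give $b_i(X)\le1$ with probability tending to one.

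The limit in (1.1) is not deterministic unless $a=0$. Indeed,
$$
\mathbb E\,\mathcal M_{\pi a}(S)^2=\iint\Big(\frac{1+\rho}{1-\rho}\Big)^{a^2}d\omega\,d\omega'=\frac{\Gamma(d/2+a^2)\,\Gamma(d/2-a^2)}{\Gamma(d/2)^2}
$$
when $a^2<d/2$, and the second moment is infinite otherwise.

The proof also identifies the source of the randomness. For a symmetric matrix $M$, set $\mathfrak n(M,E)=\#\{m:\lambda_m(M)\le E\}-N/2$ and
$$
Y_r(M)=\frac1\pi\int_{\mathbb R}\frac{\eta_r\,\mathfrak n(M,E)}{E^2+\eta_r^2}\,dE=-\frac1\pi\operatorname{Tr}\arctan\frac M{\eta_r},\qquad \eta_r=2\sinh\frac r2 .
$$
This is the counting function tested against a Poisson kernel. We abbreviate $Y_r(\omega)=Y_r(H(\omega))$. With $\gamma=\pi a$ and $r_n=e^{-n}$, we show that
$$
\lim_{n\to\infty}\limsup_{N\to\infty}\ \mathbb E\left|\frac{b_i(X_A)}{\mathbb Eb_i(X)}-\int_Ae^{\gamma Y_{r_n}(\omega)-\gamma^2v(2r_n)/2}\,d\omega\right|=0 .
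\tag{2.2}
$$
So, to leading order, the Betti numbers are functions of macroscopic linear statistics.

Unlike the individual Betti numbers, their sum concentrates.

**Corollary 2.5.** *For fixed $k\ge2$ and independent GOE matrices, $(b(X)-N)/(\mathbb Eb(X)-N)\to1$ in $L^1$.*

We do not determine $\mathbb Eb_i(X)$ beyond its exponent, and we do not treat $a=\sqrt d$. The fourth-cumulant term in the counting kernel of [CLo26] vanishes at energy zero. This suggests that the same limits hold for non-Gaussian entries, but we do not prove that here.

## 3. Preliminary Results

Section 3.1 contains the topological tools, and Section 3.2 the input from random matrix theory.

### 3.1. Topological Background

Let $U\subset S$ be compact and semialgebraic. Let $M$ be a linear map from $\mathbb R^k$ to the symmetric matrices, with $M=H$ unless stated otherwise. Define
$$
F(\omega,[x])=\frac{\langle x,M(\omega)x\rangle}{|x|^2},\qquad B_U(E)=\{(\omega,[x])\in U\times\mathbb{RP}^{N-1}:F\le E\},\qquad B_U=B_U(0).
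$$
We use the Mayer–Vietoris inequalities for compact semialgebraic sets:
$$
b_q(U_1)+b_q(U_2)\le b_q(U_1\cup U_2)+b_q(U_1\cap U_2),
\tag{3.1}
$$
$$
b_q\Big(\bigcup_lU_l\Big)\le\sum_{J\neq\emptyset}b_{q+1-|J|}\Big(\bigcap_{l\in J}U_l\Big).
\tag{3.2}
$$
The first two parts of the next proposition come from the approach of [Agr90, AL12].

**Proposition 3.1.** *Let $A$ be a polytope.*

*(i) If each $M(\omega)$, $\omega\in U$, has at most $n$ eigenvalues in $(-\infty,E]$, then $b_q(B_U(E))=0$ for $q\ge n+\dim U$.*

*(ii) Almost surely, $|b_i(X_A)-b_{N-2-i}(B_A)|\le1$ for $0\le i\le N-1$. Moreover $b_i(X_A)=1$ if $b_{N-2-i}(B_A)=b_{N-1-i}(B_A)=0$.*

*(iii) There is a finite family of proper great subspheres $S'\subset S$, depending only on $A$, such that*
$$
b_q(B_A)\le b_q(B_S)+C\sum_{S'}b_q(B_{S'}),\qquad b_q(B_{\partial A})\le C\sum_{S'}\sum_{q-C\le q'\le q}b_{q'}(B_{S'}).
$$
*All these numbers are almost surely at most $N^C$.*

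*Proof.* The fiber of $B_U(E)$ over $\omega$ deformation retracts onto the projectivized spectral subspace of $M(\omega)$ for $(-\infty,E]$. The Leray spectral sequence gives (i).

For (ii), zero is almost surely a regular value of $F$ over every face of $A$. Hence $B_A$ is homotopy equivalent to $\{\omega\in A,\ F<0\}$. This set projects onto $\mathbb{RP}^{N-1}\setminus X_A$. The fibers are geodesically convex and there are locally constant sections, so a partition of unity shows that the projection is a homotopy equivalence. Duality now gives $H^q(\mathbb{RP}^{N-1},X_A)\cong H_{N-1-q}(B_A)$, and (ii) follows from the exact sequence of the pair.

For (iii), cut successively along the hyperplanes that define $A$, applying (3.1) at each step. This bounds $b_q$ over $A$, and over each face of $A$, by a sum over great spheres contained in its span. Then apply (3.2) to the cover of $\partial A$ by facets. The last claim follows from (ii) and the polynomial bound on the Betti numbers of an intersection of boundedly many quadrics [Bar97, Ler16]. ∎

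Given a degree $j$ and a number $\delta>0$, define the persistent Betti numbers
$$
\beta_p(U)=\beta_p(U;M)=\operatorname{rank}\big(H_j(B_U(-p\delta/N))\to H_j(B_U(p\delta/N))\big),\qquad p=0,1,2,\dots
$$
They are nonincreasing in $p$, and $\beta_0(U)=b_j(B_U)$. Let $\chi(\lambda)=\chi_0(N\lambda)$, where $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. The next lemma is a version of the stability theorem of [CEH07] in which the perturbation need only be small near the kernel.

**Lemma 3.2.** *Let $(M_\tau)_{\tau\in[0,1]}$ be a smooth family of linear maps such that $\|\chi(M_\tau)\dot M_\tau\chi(M_\tau)\|\le\delta/N$ on $U$ for all $\tau$. If $(p+1)\delta\le1$, then $\beta_{p+1}(U;M_0)\le\beta_p(U;M_1)$. The same holds with $M_0$ and $M_1$ exchanged.*

*Proof.* Consider a piecewise linear path $(\tau(u),E(u))$ with $|E|\le1/N$ and $E'\ge\delta|\tau'|/N$. Write $\chi=\chi(M_\tau(\omega))$, and solve the linear equation
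$$
x'=-\frac{\tau'}2\,\frac{1-\chi}{M_\tau-E}\,\dot M_\tau(1+\chi)x .
$$
Its coefficients are continuous in $\omega$, because $1-\chi(\lambda)$ vanishes near $\lambda=E$. Along solutions,
$$
\frac d{du}\langle x,(M_\tau-E)x\rangle=\tau'\langle\chi x,\dot M_\tau\chi x\rangle-E'|x|^2\le0 .
$$
So the flow maps the sublevel set at each point of the path into the sublevel sets at later points.

Measuring $E$ in units of $\delta/N$, take the path through $(0,-p-1)$, $(1,-p)$, $(1,p)$, $(0,p+1)$. The resulting map factors through the inclusion that defines $\beta_p(U;M_1)$. Multiplying $\tau(u)$ by a parameter in $[0,1]$ gives a homotopy from this map to the inclusion that defines $\beta_{p+1}(U;M_0)$. ∎

### 3.2. Linear Statistics

In this subsection $H$ is a GOE matrix. Let $\bar\lambda_m$ be the $m/N$ quantile of the semicircle law $\rho_{\rm sc}$. We call a spectrum *$\varphi$-rigid* if
$$
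|\lambda_m-\bar\lambda_m|\le\varphi N^{-2/3}\min(m,N+1-m)^{-1/3}\quad\text{for all }m,
$$
and *rigid* if this holds with $\varphi_0=\exp((\log\log N)^3)=N^{o(1)}$. By [EYY12, Theorem 2.2], $H$ is rigid w.o.p. A net argument shows that the event $\Omega_0$ that every $H(\omega)$ is rigid also holds w.o.p. Integration by parts then gives, for all fixed $p,c>0$,
$$
\Big\|\operatorname{Tr}f(H)-N\int f\rho_{\rm sc}\Big\|_{L^p}\le C_{p,c}N^c\|f'\|_{L^1}.
\tag{3.3}
$$

Let $dH_t=N^{-1/2}d\mathbf B_t-\frac12H_t\,dt$, $t\in\mathbb R$, be the stationary Ornstein–Uhlenbeck process with GOE marginals. It is reversible, and
$$
(H(\omega),H(\omega'))\overset{d}{=}(H_0,\operatorname{sgn}(\rho)H_T).
\tag{3.4}
$$
For $t\ge0$, its eigenvalues $\lambda(t)$ solve Dyson's equation, driven by Brownian motions independent of $H_0$. Let $\tilde\lambda(t)$ solve the same equation, with the same Brownian motions, starting from the spectrum of an independent GOE matrix $\tilde H$. We fix
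$$
t_0=N^{-1/2},\qquad\sigma^2=v(2t_0)=\frac L{2\pi^2}+O(1).
$$
The following is a special case of [Bou22, Theorem 3.1]; see also [LS22, Section 2.2]. Here $m_{\rm sc}$ is the Stieltjes transform of $\rho_{\rm sc}$.

**Theorem 3.3.** *Let $z_m=\bar\lambda_m\cosh(t_0/2)+\mathrm i\sqrt{4-\bar\lambda_m^2}\,\sinh(t_0/2)$. For $N/4\le m\le3N/4$,*
$$
\lambda_m(t_0)-\tilde\lambda_m(t_0)=\frac1{N\operatorname{Im}m_{\rm sc}(z_m)}\sum_l\operatorname{Im}\Big(\frac1{\bar\lambda_l-z_m}\Big)\big(\lambda_l(0)-\tilde\lambda_l(0)\big)+O_\prec(N^{-3/2}).
$$

If $|m-N/2|\le N^{1/4}$, then $z_m=\mathrm i\eta_{t_0}+O(N^{-3/4})$ and $\operatorname{Im}m_{\rm sc}(z_m)=1+O(t_0)$. By rigidity, the $l$th summand equals
$$
\big(1+O_\prec(N^{-1/4})\big)\big(\arctan(\lambda_l(0)/\eta_{t_0})-\arctan(\tilde\lambda_l(0)/\eta_{t_0})\big),
$$
and the absolute values of the summands add up to $O_\prec(1)$. Setting $\xi_m=\tilde\lambda_m(t_0)+\pi Y_{t_0}(\tilde H)/N$ for all $m$, we obtain
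$$
\lambda_m(H_{t_0})=\xi_m-\frac\pi NY_{t_0}(H_0)+O_\prec(N^{-5/4}),\qquad|m-N/2|\le N^{1/4}.
\tag{3.5}
$$
The vector $\xi$ is independent of $H_0$, and it is $N^c$-rigid w.o.p. for every $c>0$.

We also need to control the smallest scales. The determinantal step in the next proof is a variant of a bound of Breuer and Duits [BD14].

**Lemma 3.4.** *Let $r=N^{-1+\alpha}$ with $0<\alpha<1$, let $|E|\le3/N$, and set $\mathcal R=\mathfrak n(H,E)-Y_r(H)$. For every $t\in\mathbb R$,*
$$
\mathbb E\mathcal R^2\le C(1+\alpha L),\qquad\mathbb Ee^{t\mathcal R}\le C_tN^{C_t\alpha},
$$
*with constants independent of $\alpha$.*

*Proof.* We have $\mathcal R=\operatorname{Tr}f(H)$, where $f(x)=\mathbf 1_{x\le E}-\frac12+\frac1\pi\arctan(x/\eta_r)$. This function is bounded by $1$ and has total variation $2$.

By [FR01, Theorem 5.2], the even-numbered points in the union of independent GOE spectra of sizes $N$ and $N+1$, both with weight $e^{-Nx^2/4}$, form a GUE spectrum of size $N$ with weight $e^{-Nx^2/2}$. The sum of $f$ over the union is twice its sum over the even points, up to $O(1)$. By independence and Jensen's inequality, the bounds for $\mathcal R-\mathbb E\mathcal R$ follow from the corresponding bounds for the centered GUE statistic. The same coupling shows that $[-3/N,3/N]$ contains $O(1)$ eigenvalues on average. Together with the symmetry $H\mapsto-H$, this gives $\mathbb E\mathcal R=O(1)$.

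Let $\Pi$ be the GUE projection kernel. The GUE variance is
$$
\|(1-\Pi)f\Pi\|_{\rm HS}^2=\frac12\iint(f(x)-f(y))^2\,\Pi(x,y)^2\,dx\,dy .
$$
Outside $[-1,1]^2$ we use $|f(x)-f(y)|\le C|x-y|$ and $\iint(x-y)^2\Pi^2=2$. On $[-1,1]^2$, the Christoffel–Darboux formula and the bulk bounds on Hermite functions give $\Pi^2\le C\min(N^2,|x-y|^{-2})$. Since $\|f(\cdot+u)-f\|_2^2\le C\min(|u|,r)$, the variance is at most $C(1+\alpha L)$.

Finally, let $\psi(t)$ be the logarithmic Laplace transform of the GUE statistic. Put $g=e^{tf/2}$, and let $\Pi_t$ be the orthogonal projection onto $g\operatorname{Ran}\Pi$. The tilted process is determinantal with kernel $\Pi_t$, so $\psi''(t)=\|(1-\Pi_t)f\Pi_t\|_{\rm HS}^2$. The identity
$$
(1-\Pi_t)f\Pi_t=(1-\Pi_t)\,g\,(1-\Pi)f\Pi\,g^{-1}\Pi_t
$$
yields $\psi''(t)\le e^{2|t|}\psi''(0)$. Integrating twice proves the exponential bound. ∎

## 4. Covariance Calculations

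We now compare $Y_r$ with $h_r$. On macroscopic scales, central limit theorems of this kind are classical; see, e.g., [Bor14]. We need a coupling that holds w.o.p., and we obtain it by the method of characteristics, as in [HL19] and [LS22, Section 7].

**Proposition 4.1.** *Fix $n\ge1$ and $\alpha>0$. Given times $t_1,\dots,t_n$ and scales $s_1,\dots,s_n\in[N^{-1+\alpha},1]$, there is a centered Gaussian vector $(Z_l)$, on an extension of the probability space, such that*
$$
\mathbb EZ_lZ_{l'}=v(s_l+s_{l'}+|t_l-t_{l'}|),\qquad|Y_{s_l}(H_{t_l})-Z_l|\prec\big(N\min_{l'}s_{l'}\big)^{-1/2}.
$$

*Proof.* Let $r=r(t)$ decrease at unit speed, and put $z=\mathrm i\eta_r$. Then $m_{\rm sc}(z)=\mathrm ie^{-r/2}$ and $\dot z=-m_{\rm sc}-z/2$. With $G=(H_t-z)^{-1}$ and $m_N=N^{-1}\operatorname{Tr}G$, Itô's formula gives
$$
d\operatorname{Tr}\log(H_t-z)=\frac{\operatorname{Tr}(G\,d\mathbf B_t)}{\sqrt N}+\frac12\Big(N(m_{\rm sc}^2-1)-N(m_N-m_{\rm sc})^2-m_N'\Big)dt .
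$$
The numbers $m_{\rm sc}^2$ and $m_{\rm sc}'$ are real. Taking imaginary parts and using (3.3), we find
$$
dY_r(H_t)=-\frac{\operatorname{Tr}(\operatorname{Im}G\,d\mathbf B_t)}{\pi\sqrt N}+O\Big(\frac{N^c}{N\eta_r^2}\Big)dt,
$$
where the error is bounded in every $L^p$.

Apply this with $r(t)=s_l+t_l-t$ on $(-\infty,t_l]$. Since $Y_{r(t)}(H_t)\to0$ as $t\to-\infty$, the variable $Y_{s_l}(H_{t_l})$ is a stochastic integral plus $O_\prec(1/(Ns_l))$. By (3.3), the bracket of two such integrals, at current scales $r$ and $r'$, has density
$$
\frac2{\pi^2}\int\frac{\eta_r\eta_{r'}\,\rho_{\rm sc}(x)\,dx}{(x^2+\eta_r^2)(x^2+\eta_{r'}^2)}+O\Big(\frac{N^c}{N\eta_r\eta_{r'}}\Big)=\frac1{\pi^2\sinh\frac{r+r'}2}+O\Big(\frac{N^c}{N\eta_r\eta_{r'}}\Big).
$$
The integral is evaluated by partial fractions.

Let $\Sigma_t$ be the matrix of bracket densities and $\bar\Sigma_t$ its deterministic main term, with the $l$th row and column set to zero after $t_l$. Write the vector of stochastic integrals as $\int\Sigma_t^{1/2}d\mathbf b_t$ for a standard Brownian motion $\mathbf b$, and set $Z=\int\bar\Sigma_t^{1/2}d\mathbf b_t$. This vector has the stated covariance, because $\int_x^\infty du/\sinh u=\log\coth(x/2)$. The error bound follows from $\|\Sigma^{1/2}-\bar\Sigma^{1/2}\|^2\le\|\Sigma-\bar\Sigma\|$ and the Burkholder–Davis–Gundy inequality. ∎

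By (3.4), any bounded collection of variables $Y_r(\omega)$, $Y_r(\omega')$ with $r\in[N^{-1+\alpha},1]$ can therefore be coupled to the corresponding values of $h_r$ with error $O_\prec(N^{-\alpha/2})$. We use this without further comment to estimate polynomially small probabilities.

**Proposition 4.2.** *Jointly for finitely many fixed $r\in(0,1]$, we have $Y_r\Rightarrow h_r$ in $L^2(S)$. Also $\sup_N\mathbb Ee^{tY_r(\omega)}<\infty$ for every $t$.*

*Proof.* Let $Q_1,\dots,Q_k$ evolve as independent Ornstein–Uhlenbeck processes, and repeat the preceding proof at finitely many points of $S$. The bracket densities are now $\frac{2\rho}{\pi^2N}\operatorname{Tr}(\operatorname{Im}G(\omega)\operatorname{Im}G(\omega'))$. They are $O(1/N)$-Lipschitz functions of standard Gaussians, with constants integrable in time. So they concentrate, and we may take $\bar\Sigma_t=\mathbb E\Sigma_t$. This proves joint asymptotic normality, and Proposition 4.1 identifies the covariances.

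That proposition also gives $\mathbb E|Y_r(\omega)-Y_r(\omega')|^2=\mathbb E|h_r(\omega)-h_r(\omega')|^2+o(1)$ uniformly. Approximation by step functions then yields convergence in $L^2(S)$. The last claim follows from Gaussian concentration, since $Y_r(\omega)$ is centered and $O_r(1)$-Lipschitz in the standard Gaussians. ∎

**Lemma 4.3.** *Fix $\kappa>0$, and let $r=N^{-1+\alpha}$ with $\alpha>0$ sufficiently small in terms of $\kappa$. For large $N$, with probability at least $1-N^{-10d}$,*
$$
|\mathfrak n(H(\omega'),E)-Y_r(\omega)|\le\kappa L\qquad\text{whenever }|\omega-\omega'|^2\le r\text{ and }|E|\le2/N .
$$

*Proof.* Take an $N^{-4}$-net of $S$. Apply Lemma 3.4 with $|t|$ large and then $\alpha$ small. A union bound gives $|\mathfrak n(H(\omega'),\pm3/N)-Y_r(\omega')|\le\kappa L/3$ on the net, with the required probability. For net points with $|\omega-\omega'|^2\le2r$, the difference $h_r(\omega)-h_r(\omega')$ has bounded variance, so $|Y_r(\omega)-Y_r(\omega')|\le\kappa L/3$ w.o.p. Weyl's inequality and monotonicity in $E$ extend these bounds off the net. ∎

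Since $\operatorname{Var}h_r\le L/\pi^2$ for this $r$, and $\kappa$ is arbitrary, we obtain for $0\le a\le\sqrt{2d}$ that
$$
\mathbb P(\lambda_m(H)\le2/N)\le N^{-a^2/2+o(1)}\qquad\text{if }m\ge N/2+(a/\pi+o(1))L .
\tag{4.1}
$$

## 5. The Counting Field

*Proof of Theorem 2.2.* We compute the two-point function. Write $\mathfrak n(M)=\mathfrak n(M,0)$. Let $g(z)$ be the expectation of $\#\{m:\xi_m\le\pi z/N\}-N/2$ after truncation to $[-N^{1/100},N^{1/100}]$. The function $g$ is nondecreasing.

Let $Z\sim\mathcal N(0,\sigma^2)$ be coupled to $Y_{t_0}(H_0)$ by Proposition 4.1. By (3.5) and rigidity, w.o.p. the conditional expectation $\mathbb E[\mathfrak n(H_{t_0})\mid H_0]$ lies between $g(Z-N^{-1/6})$ and $g(Z+N^{-1/6})$, up to $O(N^{-\infty})$. The difference of these two bounds has mean $O(N^{1/100-1/6})$. Hence
$$
\big\|\mathbb E[\mathfrak n(H_{t_0})\mid H_0]-g(Z)\big\|_{L^2}\le N^{-1/20}.
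\tag{5.1}
$$
Thus $\mathbb Eg(Z)=o(1)$. Also $\mathbb Eg(Z)^2\le CL$, since $\mathbb E\mathfrak n(H)^2\le CL$ by Lemma 3.4 and Proposition 4.1.

Let $g_1=\mathbb E[Zg(Z)]/\sigma^2$. We compare $\mathfrak n$ with $Y_r$, where $r=N^{-1+\alpha}$ and $\alpha<1/2$, and get
$$
g_1\sigma^2=\mathbb E[\mathfrak n(H_{t_0})Y_{t_0}(H_0)]+o(1)=v(2t_0+r)+O\big(\sigma\sqrt{1+\alpha L}\big).
$$
Since $\alpha$ is arbitrary, $g_1\to1$.

Let $T\ge2t_0$. Given the process on $[t_0,T-t_0]$, the matrices $H_0$ and $H_T$ are independent. By reversibility and (5.1), $\mathbb E\mathfrak n(H_0)\mathfrak n(H_T)=\mathbb Eg(Z)g(Z')+o(1)$, where $Z,Z'$ are jointly Gaussian with variance $\sigma^2$ and covariance $v(T)$. The Hermite expansion of $g$ gives
$$
\mathbb E\,\mathfrak n(H_0)\mathfrak n(H_T)=g_1^2v(T)+O(v(T)^2/L)+o(1).
$$
In the same way, $\mathbb E\,\mathfrak n(H_0)Y_r(H_T)=g_1v(r+T)+o(1)$ for fixed $r$.

It follows from (3.4) that the covariance kernel of $\mathfrak n_N-Y_r$ converges almost everywhere to that of $h-h_r$. It is bounded by $C_r(1+v(T))$; for $T<2t_0$ this follows from the Cauchy–Schwarz inequality. We may assume $s<1/2$, so that $(1-\Delta)^{-s}$ has a kernel bounded by $C|\omega-\omega'|^{2s-d}$. By dominated convergence,
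$$
\lim_{N\to\infty}\mathbb E\|\mathfrak n_N-Y_r\|_{H^{-s}}^2=\mathbb E\|h-h_r\|_{H^{-s}}^2,
$$
and the right side tends to zero with $r$. With Proposition 4.2, this proves $\mathfrak n_N\Rightarrow h$, jointly with $Y_r\Rightarrow h_r$. ∎

## 6. Localization of the Betti Numbers

From now on $a$ and $i$ are as in Theorem 2.4, and
$$
j=N-2-i=N/2+(a/\pi+o(1))L .
$$
By Proposition 3.1, it suffices to study $b_j(B_A)$.

### 6.1. Preliminary estimates

The next lemma converts a count of critical points into a GOE expectation, as in [ABC13].

**Lemma 6.1.** *Let $S'\subset S$ be a great sphere of dimension $e\le d$, let $|q-N/2|\le\sqrt N$, and let $J$ be an interval. Let $\operatorname{Crt}_q(J)$ be the number of critical points of $F$ on $S'\times\mathbb{RP}^{N-1}$ with index $q$ and value in $J$. Then*
$$
\mathbb E[\mathbf 1_{\Omega_0}\operatorname{Crt}_q(J)]\le N^{e/2+o(1)}\sum_{m=q+1-e}^{q+1}\mathbb P(\lambda_m(H)\in J).
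$$

*Proof.* The gradient of $F$ at each point is a nondegenerate Gaussian vector. So $F$ is almost surely a Morse function, and the Kac–Rice formula applies [AW09, Chapter 6].

Condition on $\nabla F=0$ and $F=\lambda$ at $(\omega,[x])$. Then $H(\omega)=\lambda\oplus H'$, and the Hessian is
$$
\begin{pmatrix}-\lambda I_e&2\mathcal G^\top\\2\mathcal G&2(H'-\lambda)\end{pmatrix},
$$
where $\mathcal G$ is an $(N-1)\times e$ matrix of independent $\mathcal N(0,1/N)$ variables, independent of $H'$. Its index exceeds that of $H'-\lambda$ by a number in $[0,e]$. Its determinant is
$$
\det(2(H'-\lambda))\,\det\big(-\lambda I_e-2\mathcal G^\top(H'-\lambda)^{-1}\mathcal G\big).
$$
The case $e=0$ of the Kac–Rice formula says that the first factor converts the integral over $(x,\lambda)$ into a sum over the eigenvalues $\lambda=\lambda_m$ of a GOE matrix. The density of $\nabla_\omega F$ at zero is $(N/4\pi)^{e/2}$.

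Put $y_l=(N|\lambda_l-\lambda_m|)^{-1}$ for $l\neq m$. For a rigid spectrum and the relevant $m$, we have $|\lambda_m|\le1$. By the Cauchy–Binet formula, the mean over $\mathcal G$ of the absolute value of the second factor is at most $C\mathcal S$, where
$$
\mathcal S=\sum_{|I|\le e}\prod_{l\in I}y_l .
$$
It remains to show that
$$
\mathbb E[\mathcal S\,\mathbf 1_{\rm rigid}\mathbf 1_{\lambda_m\in J}]\le N^{o(1)}\,\mathbb P(\lambda_m\in J).
\tag{6.1}
$$

Let $\vartheta=N^{-c}$ with $c>0$ fixed. Keep $\lambda_m$ in place, and move each other eigenvalue $\lambda_l$ away from it by $\vartheta(1/N-|\lambda_l-\lambda_m|)_+$. This map is injective and preserves the order. It multiplies $|\lambda_l-\lambda_m|$ by $1+\vartheta(y_l-1)_+$, and it does not decrease distances between points on opposite sides of $\lambda_m$. If two points are on the same side and at least one moves, their distance is multiplied by at least $1-\vartheta\min(1,(N|\lambda_l-\lambda_{l'}|)^{-1})$.

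In a rigid spectrum only $N^{o(1)}$ points move, and $\sum_{l'}\min(1,(N|\lambda_l-\lambda_{l'}|)^{-1})\le N^{o(1)}$ for bulk indices $l$. So the product of the same-side factors, the Jacobian, and the ratio of the Gaussian weights are all $1+o(1)$. Changing variables in the joint eigenvalue density gives
$$
\mathbb E\Big[\prod_{l\ne m}\big(1+\vartheta(y_l-1)_+\big)\mathbf 1_{\rm rigid}\mathbf 1_{\lambda_m\in J}\Big]\le2\,\mathbb P(\lambda_m\in J).
$$
On rigid spectra, $\mathcal S\le\vartheta^{-e}\prod(1+\vartheta y_l)\le2\vartheta^{-e}\prod(1+\vartheta(y_l-1)_+)$. Since $c$ is arbitrary, (6.1) follows. ∎

We combine the Morse inequalities, Lemma 6.1 and (4.1), using the bound $N^C$ off $\Omega_0$. For any $0\le a'\le\sqrt{2d}$, this gives
$$
\mathbb Eb_q(B_{S'})\le N^{(e-a'^2)/2+o(1)}\qquad\text{if }(a'/\pi+o(1))L\le q-N/2\le\sqrt N .
\tag{6.2}
$$

**Lemma 6.2.** *We have $\mathbb Eb_j(B_S)=N^{(d-a^2)/2+o(1)}$.*

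*Proof.* The upper bound is (6.2). For the lower bound, call a closed spherical cap $U$ a *peak* if $H$ has at least $j+1$ nonpositive eigenvalues at its center and at most $j-d$ at every point of $\partial U$. For a peak, $H_j(B_{\partial U})=0$ by Proposition 3.1(i). Also $H_j(B_U)\neq0$, since $B_U$ contains a copy of $\mathbb{RP}^j$ that is nontrivial in $\mathbb{RP}^{N-1}$. For disjoint peaks, the Mayer–Vietoris sequence shows that $\bigoplus H_j(B_U)\to H_j(B_S)$ is injective. So it is enough to bound the probability of a peak from below.

Fix a small $\zeta>0$ and put $r'=N^{-1+\zeta}$. Let $r=N^{-1+\alpha}$, where $\alpha\le\zeta/2$ is admissible in Lemma 4.3 for $\kappa=\zeta/\pi$. Let $U$ have center $\omega$ and radius $\sqrt{r'}$. For $\omega'\in\partial U$, consider
$$
(x_1,x_2,x_3)=\frac\pi L\big(Y_{r'}(\omega),\ Y_r(\omega)-Y_{r'}(\omega),\ Y_r(\omega')-Y_{r'}(\omega)\big).
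$$
By (2.1), this vector satisfies a large deviation principle at speed $L$ with rate
$$
\frac{x_1^2}{2(1-\zeta)}+\frac{x_2^2+x_3^2}{2(\zeta-\alpha)} .
$$
The event $\{a-3k\zeta\le x_1\le a-2k\zeta,\ x_2\ge4k\zeta\}$ has probability $N^{-I+o(1)}$ for some $I\le a^2/2+C\zeta$. The additional requirement $x_3\ge k\zeta$ costs a factor of at most $N^{-k^2\zeta/2+o(1)}$.

The boundary $\partial U$ has a $\sqrt r$-net of $O(N^{d\zeta/2})$ points, and $k^2>d$. Hence, with probability $N^{-I+o(1)}$, we have $\pi Y_r/L\ge a+k\zeta$ at $\omega$ and $\pi Y_r/L\le a-k\zeta$ on the whole net. By Lemma 4.3, $U$ is a peak with probability at least $N^{-I+o(1)}$. The sphere contains $cN^{(1-\zeta)d/2}$ disjoint caps of this radius, and we let $\zeta\to0$. ∎

### 6.2. The local density

Fix a sufficiently small $\varepsilon>0$, and set
$$
\delta=N^{-\varepsilon},\qquad R=N^{4d\varepsilon}.
$$
Project a regular grid on the boundary of $[-1,1]^k$ radially to $S$. This divides $S$ into $n_{\rm c}\asymp N^{d/2}R^{-d}$ closed *coarse cells* $\mathsf C$ of diameter at most $RN^{-1/2}$.

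For $1\le p\le9$, let $W_p(\omega)$ be the average of $\min(\beta_p(O\mathsf C),R^{2d})$ over all coarse cells $\mathsf C$ and all orthogonal maps $O$ that send the center of $\mathsf C$ to $\omega$. It is nonincreasing in $p$. It depends only on the pencil on the cap
$$
\mathcal D(\omega)=\big\{\sqrt{1-|y|^2}\,\omega+y:\ y\perp\omega,\ |y|\le RN^{-1/2}\big\}.
$$
There the pencil equals $\sqrt{1-|y|^2}\,H+V(y)$, where $H=H(\omega)$, $V(y)=\sum_{l=1}^dy_lV_l$, and $H,V_1,\dots,V_d$ are independent GOE matrices. We may thus write $W_p(\omega)=W_p(H,V)$. This function does not depend on $\omega$ or on the basis of $\omega^\perp$, and it is invariant under simultaneous conjugation of $H$ and $V$.

**Proposition 6.3.** *For every polytope $A$, every $1\le p\le9$, and large $N$,*
$$
\mathbb E\Big|b_j(B_A)-n_{\rm c}\int_AW_p(\omega)\,d\omega\Big|\le N^{-\varepsilon/2}\,\mathbb Eb_j(B_S).
$$

*Proof.* **Step 1: most classes persist.** By Morse theory, $\beta_0(S)-\beta_{10}(S)$ is at most the number of critical points of index $j$ or $j+1$ with value in $J=[-10\delta/N,10\delta/N]$.

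The interval $[-1/N,1/N]$ contains $c/\delta$ disjoint translates of $J$. For given $m$, one of them, $J'$, satisfies $\mathbb P(\lambda_m\in J')\le C\delta\,\mathbb P(\lambda_m\le1/N)$. For $|t|\le1/N$, the density of $H+tI$ with respect to $H$ is $\exp(Nt\operatorname{Tr}H/2-N^2t^2/4)$, which has bounded moments of all orders. Hölder's inequality gives $\mathbb P(\lambda_m\in J)\le C_c\,\mathbb P(\lambda_m\in J')^{1-c}$ for every $c\in(0,1)$. By Lemma 6.1 and (4.1),
$$
\mathbb E\big[\mathbf 1_{\Omega_0}(\beta_0(S)-\beta_{10}(S))\big]\le\delta N^{(d-a^2)/2+o(1)}.
\tag{6.3}
$$

**Step 2: discretization.** For a unit vector $y\perp\omega$, the matrix $H(y)$ is independent of $H(\omega)$, and $\chi(H(\omega))$ has rank $O_\prec(1)$. Therefore $\|\chi(H(\omega))H(y)\chi(H(\omega))\|\prec N^{-1/2}$. By a net argument and first-order perturbation theory, w.o.p. every eigenvalue of $H(\omega)$, truncated to $[-2/N,2/N]$, is $N^{-1/2+\varepsilon}$-Lipschitz in $\omega$. Let $\Omega$ be the intersection of this event with $\Omega_0$. We work on $\Omega$.

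Refine the grid into *fine cells* $\mathsf c$ of diameter $\asymp N^{-1/2-3\varepsilon}$. Let $I\subset[-1/N,1/N]$ be an interval of length $\delta/N$. On a fine cell, the truncated eigenvalues vary by $O(\delta^2/N)$, and only $N^{o(1)}$ of them come near $I$. So we can choose $E_{\mathsf c}\in I$ that is not an eigenvalue anywhere on $\mathsf c$. For a face $\mathsf f$ of the fine grid, of any dimension, let $E_{\mathsf f}=\max_{\mathsf c\supset\mathsf f}E_{\mathsf c}$. For a union of faces $U$, define
$$
B^I_U=\bigcup_{\mathsf f\subset U}B_{\mathsf f}(E_{\mathsf f}).
$$
This is the part of $B_S^I$ lying over $U$, and $B_U(\min I)\subset B_U^I\subset B_U(\max I)$.

Any nonempty intersection of sets $B_{\mathsf f}(E_{\mathsf f})$ has the form $B_{\mathsf f'}(E_{\mathsf c})$ with $\mathsf f'\subset\mathsf c$. Since $\mathsf f'$ is contractible and $E_{\mathsf c}$ avoids the spectrum, this set is homotopy equivalent to $\mathbb{RP}^{n-1}$, where $n$ counts the eigenvalues below $E_{\mathsf c}$ on $\mathsf c$. Each face meets boundedly many others, so (3.2) gives
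$$
b_j(B_U^I)+b_{j-1}(B_U^I)\le C\,\#\{\mathsf c:\ \mathsf c\cap U\neq\emptyset,\ \lambda_{j-C}\le1/N\text{ at the center of }\mathsf c\}.
\tag{6.4}
$$
In particular $\beta_p(\mathsf C)\le C(RN^{3\varepsilon})^d\le R^{2d}$, so the truncation in $W_p$ has no effect on $\Omega$.

Let $\Gamma$ be the union of the boundaries of the coarse cells, and let $\mathcal E$ be the count in (6.4) for $U=\Gamma$. The number of fine cells meeting $\Gamma$ is $O(N^{d/2+3d\varepsilon}/(RN^{3\varepsilon}))=O(N^{d/2-4\varepsilon})$. By (4.1),
$$
\mathbb E\,\mathcal E\le N^{(d-a^2)/2-4\varepsilon+o(1)}.
\tag{6.5}
$$

**Step 3: additivity.** Take $I=[0,\delta/N]$. For compact semialgebraic $U\subset S$, consider
$$
\bigoplus_{\mathsf C\subset U}H_j(B_{\mathsf C}(-p\delta/N))\to H_j(B_U)\to H_j(B^I_S,B^I_\Gamma)=\bigoplus_{\mathsf C}H_j(B^I_{\mathsf C},B^I_{\partial\mathsf C}).
$$
The composition is diagonal, and its block at $\mathsf C$ has rank at least $\beta_p(\mathsf C)-b_j(B^I_{\partial\mathsf C})$. Hence
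$$
b_j(B_U)\ge\sum_{\mathsf C\subset U}\beta_p(\mathsf C)-C\mathcal E .
\tag{6.6}
$$

Next take $I=[9\delta/N,10\delta/N]$. The rank of $H_j(B_S^{-I})\to H_j(B_S^I)$ is at least $\beta_{10}(S)$, while the corresponding rank over $\mathsf C$ is at most $\beta_9(\mathsf C)$. By Mayer–Vietoris, the cokernel of $\bigoplus_{\mathsf C}H_j(B_{\mathsf C}^{-I})\to H_j(B_S^{-I})$ has dimension at most $b_j(B_\Gamma^{-I})+\sum_{\mathsf C}b_{j-1}(B^{-I}_{\partial\mathsf C})$. Therefore
$$
\beta_{10}(S)\le\sum_{\mathsf C}\beta_p(\mathsf C)+C\mathcal E .
\tag{6.7}
$$

Apply (6.6) to $A$ and to the closure of its complement, and use (3.1) and (6.7). This gives
$$
\Big|b_j(B_A)-\sum_{\mathsf C\subset A}\beta_p(\mathsf C)\Big|\le C\mathcal E+\beta_0(S)-\beta_{10}(S)+b_j(B_{\partial A})+\sum_{\mathsf C\cap\partial A\neq\emptyset}\beta_p(\mathsf C).
$$
The event $\Omega$ is rotation invariant, so we can average over all orthogonal images of the grid. The average of the sum over cells with center in $A$ is $n_{\rm c}\int_AW_p$.

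For $A=S$ the last two terms are absent, and the claim follows from (6.3), (6.5) and Lemma 6.2. In particular $n_{\rm c}\mathbb EW_p\le2\mathbb Eb_j(B_S)$. For general $A$, the cells meeting $\partial A$ contribute $O(RN^{-1/2})\,n_{\rm c}\mathbb EW_p$ on average. Proposition 3.1(iii) and (6.2) give $\mathbb Eb_j(B_{\partial A})\le N^{(d-1-a^2)/2+o(1)}$. The complement of $\Omega$ contributes $O(N^{-\infty})$, because both terms in the statement are at most $N^C$. ∎

## 7. Decoupling

We keep $\varepsilon$ fixed and small. In this section we reduce the two-point function of $W_p$ to a Gaussian integral. Each approximation shifts $p$ by one, through Lemma 3.2, and costs an additive error $O(N^{-\infty})$. Define
$$
w_p(M)=\mathbb E_V\,W_p(M,V),
$$
which depends only on the spectrum of $M$.

### 7.1. Preliminary estimates

Let $\Lambda=\operatorname{diag}(|\bar\lambda_m|+R^3/N)$.

**Lemma 7.1.** *With overwhelming probability, $V$ has the following property. Let $D$ be any diagonal matrix with increasing, $N^\varepsilon$-rigid entries, let $|y|\le RN^{-1/2}$, and put $M=\sqrt{1-|y|^2}\,D+V(y)$. Then $\langle x,\Lambda x\rangle\le CR^3/N$ for every unit vector $x$ in the range of $\chi(M)$.*

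*Proof.* Chevet's inequality [Ver18, Section 8.7] and Gaussian concentration give
$$
\|\Lambda^{-1/2}V_l\Lambda^{-1/2}\|\prec N^{-1/2}\big(\|\Lambda^{-1}\|\operatorname{Tr}\Lambda^{-1}\big)^{1/2}\prec N^{1/2}R^{-3/2}.
$$
So w.o.p. $\|\Lambda^{-1/2}V(y)\Lambda^{-1/2}\|\le R^{-1/3}$ for all admissible $y$. We have $|Mx|\le3/N$, and $\operatorname{sgn}D$ commutes with $\Lambda$. Pairing $Mx$ with $(\operatorname{sgn}D)x$ yields
$$
\tfrac12\langle x,|D|x\rangle\le3/N+R^{-1/3}\langle x,\Lambda x\rangle .
$$
Rigidity gives $\Lambda\le2|D|+CR^3/N$, and the claim follows. ∎

With $\xi$ as in (3.5), define
$$
\nu_p(z)=\mathbf 1_{|z|\le L^2}\ \mathbb E\,w_p(\operatorname{diag}\xi-\pi z/N).
$$

**Lemma 7.2.** *Let $2\le p\le8$. With overwhelming probability, for all $z$ such that $|z-Y_{t_0}(H_0)|\le N^{-1/6}$,*
$$
\nu_{p+1}(z)-O(N^{-\infty})\le\mathbb E[w_p(H_{t_0})\mid H_0]\le\nu_{p-1}(z)+O(N^{-\infty}).
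$$
*The lower bound also holds for $p=1$, and the upper bound for $p=9$.*

*Proof.* Interpolate linearly between $D_0=\operatorname{diag}\lambda(H_{t_0})$ and $D_1=\operatorname{diag}\xi-\pi z/N$. With overwhelming probability, $|z|\le L^2$ and both matrices are $N^\varepsilon$-rigid. Moreover $|D_1-D_0|\le N^{-1/6}\Lambda$. This follows from (3.5) for $|m-N/2|\le N^{1/4}$, and from rigidity for the other indices.

Let $M_\tau=\sqrt{1-|y|^2}\,D_\tau+V(y)$. Lemma 7.1 gives $\|\chi(M_\tau)\dot M_\tau\chi(M_\tau)\|\le CR^3N^{-7/6}\le\delta/N$. Apply Lemma 3.2 to every cell in the definition of $W_p$. Then take the expectation given $H_0$, recalling that $\xi$ is independent of $H_0$. ∎

### 7.2. The two-point function

Set $\theta=1/100$, $W=W_5$, $\nu^+=\nu_2$ and $\nu^-=\nu_8$. For a function $\Phi$ on a Euclidean space, let $\Phi^+$ and $\Phi^-$ be its supremum and infimum over open balls of radius $N^{-\theta}$.

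**Proposition 7.3.** *Suppose that $1-\rho^2\ge N^{-\theta}$. Let $\mathbf Y$ be a vector of boundedly many variables $Y_r(\omega)$, $Y_r(\omega')$ with $r\in[N^{-\theta},1]$. There is a centered Gaussian vector $(Z,Z',\mathbf Z)$ such that, uniformly in Borel functions $\Phi$ with values in $[0,1]$, and up to errors $O(N^{-\infty})$,*
$$
\mathbb E[\nu^-(Z)\nu^-(Z')\Phi^-(\mathbf Z)]\le\mathbb E[W(\omega)W(\omega')\Phi(\mathbf Y)]\le\mathbb E[\nu^+(Z)\nu^+(Z')\Phi^+(\mathbf Z)].
$$
*Here $\operatorname{Var}Z=\operatorname{Var}Z'=\sigma^2$. Up to $o(1)$, all other covariances are given by (2.1), with $Z$, $Z'$ corresponding to $h(\omega)$, $h(\omega')$ and $\mathbf Z$ to the values of $h_r$. The same bounds hold with the factors $W(\omega')$ and $\nu^\pm(Z')$ deleted.*

*Proof.* We prove the upper bound. Every comparison below is two-sided, so the lower bound follows in the same way.

Describe the pencil by $(H,V)$ at $\omega$. Let $P$ be the spectral projection of $H$ onto the indices $|m-N/2|\le N^\theta$. Split $V=V^{\rm in}+V^{\rm out}$ with $V^{\rm in}=PVP$, and split an independent copy $\tilde V$ in the same way. Given $H$, the four pieces are independent.

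**Step 1: the density at $\omega$ is insensitive to $V^{\rm out}$.** For $0\le\tau\le\pi/2$, let
$$
V_\tau=V^{\rm in}+\cos\tau\,V^{\rm out}+\sin\tau\,\tilde V^{\rm out},\qquad M_\tau=\sqrt{1-|y|^2}\,H+V_\tau(y).
$$
The pair $(H,V_\tau)$ has the law of $(H,V)$. Given this pair, $\dot M_\tau$ is a fresh copy of $V^{\rm out}(y)$.

Apply Lemma 7.1 in the eigenbasis of $H$. Unit vectors $x,x'$ in the range of $\chi(M_\tau)$ then satisfy $|(1-P)x|^2,|(1-P)x'|^2\le CR^3N^{-\theta}$. So $\langle x,\dot M_\tau x'\rangle$ is conditionally Gaussian with variance at most $CR^5N^{-2-\theta}$. Since $\chi(M_\tau)$ has rank $O_\prec(1)$,
$$
\|\chi(M_\tau)\dot M_\tau\chi(M_\tau)\|\prec R^{5/2}N^{-1-\theta/2}\ll\delta/N .
$$
A net argument and Lemma 3.2 show that w.o.p.
$$
W_p(H,V)\le W_{p-1}(H,V^{\rm in}+\tilde V^{\rm out}).
\tag{7.1}
$$

**Step 2: the density at $\omega'$ is insensitive to $V^{\rm in}$.** Now rotate $V^{\rm in}$ into $\tilde V^{\rm in}$, keeping $H$ and $V^{\rm out}$ fixed. At each point of $\mathcal D(\omega')$, the interpolating matrix has the form
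$$
M_\tau=\rho_1H+\sqrt{1-\rho_1^2}\,\hat H,\qquad1-\rho_1^2\ge N^{-\theta}/2,
\tag{7.2}
$$
with $\hat H$ a GOE matrix independent of $H$. Moreover, $\dot M_\tau=P\dot M_\tau P$ and $\|\dot M_\tau\|\prec N^{(\theta-1)/2}$.

Work in the eigenbasis of $H$, and let $\eta=N^{\theta-1}$. The off-diagonal entries in the $m$th row of $M_\tau$ are independent Gaussians of variance $(1-\rho_1^2)/N$, independent of the corresponding minor. By rigidity and interlacing, that minor has at least $cN\eta$ eigenvalues in $[-\eta,\eta]$. In the Schur complement formula for $((M_\tau-\mathrm i\eta)^{-1})_{mm}$, the imaginary part of the denominator is therefore at least $cN^{-\theta}$ in absolute value, w.o.p. It follows that
$$
\|\chi(M_\tau)P\chi(M_\tau)\|\le C\eta\operatorname{Tr}\big(P\operatorname{Im}(M_\tau-\mathrm i\eta)^{-1}\big)\le CN^{3\theta-1}.
$$
Thus $\|\chi(M_\tau)\dot M_\tau\chi(M_\tau)\|\prec N^{4\theta-3/2}\ll\delta/N$. By a net argument and Lemma 3.2, w.o.p. $W_p(\omega')$ is at most the value of $W_{p-1}(\omega')$ for the pencil $(H,\tilde V^{\rm in}+V^{\rm out})$.

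This resampling changes $H(\omega')$ by $O_\prec(N^{(3\theta-1)/2})$ in trace norm. By Lidskii's inequality it changes $\mathbf Y$ by $O_\prec(N^{-1/4})$.

**Step 3: averaging over $V$.** Given $H$, the right side of (7.1) is independent of the resampled pencil of Step 2. We may therefore replace $W_5(\omega)W_5(\omega')$ by $w_4(H(\omega))W_4(\omega')$, after taking the supremum of $\Phi$ over balls of radius $N^{-1/5}$.

Write $w_4(H(\omega))$ as the average of $W_4(H(\omega),V^\sharp)$ over a family $V^\sharp$ independent of the pencil. Repeat Steps 1 and 2 with $\omega$ and $\omega'$ exchanged. The matrices $\sqrt{1-|y|^2}\,H(\omega)+V^\sharp(y)$ have the form (7.2) relative to $H(\omega')$, so Step 2 applies to them. We arrive at $w_3(H(\omega))\,w_3(H(\omega'))$.

**Step 4: the Markov property.** Use (3.4), and note that $-H_t$ is also an Ornstein–Uhlenbeck process. In $\mathbf Y$, replace $H_0$ by $H_{t_0}$ and $H_T$ by $H_{T-t_0}$. By Proposition 4.1, this changes $\mathbf Y$ by $O_\prec(N^{\theta/2-1/4})$.

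Condition on the process on $[t_0,T-t_0]$. The two endpoints are then independent, and Lemma 7.2 applies to each of them by reversibility. Finally, use Proposition 4.1 to couple $Y_{t_0}(H_{t_0})$, $\operatorname{sgn}(\rho)Y_{t_0}(H_{T-t_0})$ and the modified $\mathbf Y$ to a Gaussian vector $(Z,Z',\mathbf Z)$. The error is $O_\prec(N^{-1/4})$, which Lemma 7.2 allows. Apart from the variances of $Z$ and $Z'$, the covariances differ from (2.1) by $O(t_0N^\theta)$.

The version without $W(\omega')$ is proved by omitting that factor throughout. ∎

## 8. The Chaos Limit

The estimates of Sections 6 and 7 hold for every small fixed $\varepsilon$ once $N$ is large. By a diagonal argument they remain valid for a sequence $\varepsilon=\varepsilon_N\to0$ that decreases slowly enough, with $N^{-\varepsilon}\to0$. We make this choice from now on. Put $\gamma=\pi a$ and $\bar W=\mathbb Eb_j(B_S)/n_{\rm c}$. Lemma 6.2 and Proposition 6.3 give
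$$
0\le W_p\le N^{o(1)},\qquad\bar W=N^{-a^2/2+o(1)},\qquad\mathbb EW_p=(1+o(1))\bar W\quad(1\le p\le9).
\tag{8.1}
$$

If $W_1(\omega)>0$, Proposition 3.1(i) gives a point of $\mathcal D(\omega)$ with more than $j-d$ nonpositive eigenvalues. Lemma 4.3 then shows that for every $\kappa'>0$ and all sufficiently small $\alpha$,
$$
\mathbb P\big(W_1(\omega)>0,\ \pi Y_{r_*}(\omega)<(a-\kappa')L\big)\le N^{-10d},\qquad r_*=N^{-1+\alpha}.
\tag{8.2}
$$

### 8.1. Preliminary estimates

The functions $\nu^\pm$ are not explicit. We only need to know where the measures
$$
\mu^\pm(dz)=\bar W^{-1}\nu^\pm(z)\,\mathbb P(Z\in dz),\qquad Z\sim\mathcal N(0,\sigma^2),
$$
are concentrated. Call $z$ *$\kappa$-typical* if $|z/\sigma^2-\gamma|\le\kappa$.

**Lemma 8.1.** *The total mass of $\mu^\pm$ tends to $1$. For every $\kappa>0$, the points that are not $\kappa$-typical have mass at most $N^{-c(\kappa)}$.*

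*Proof.* The first claim follows from Lemma 7.2 and (8.1). For the second, it suffices to treat $\mu^+$, since $\nu^-\le\nu^+$. Lemma 7.2 bounds $\nu^+(Z)$ by $\mathbb E[w_1(H_{t_0})\mid H_0]$, up to a negligible error.

Put $x=\pi Y_{t_0}(H_0)/L$ and $y=\pi Y_{r_*}(H_{t_0})/L$. By (8.1) and (8.2), the mass in question is at most
$$
N^{a^2/2+o(1)}\Big(\mathbb P\big(y\ge a-\kappa',\ |x-a/2|\ge\kappa/10\big)+N^{-10d}\Big).
$$
By Proposition 4.1, the pair $(x,y)$ has large deviation rate at least
$$
x^2+(y-x)^2=\frac{y^2}2+2\Big(x-\frac y2\Big)^2
$$
at speed $L$. If $\kappa'$ is small in terms of $\kappa$, the infimum of this rate over the event exceeds $a^2/2$. ∎

In the setting of Proposition 7.3, let $c_0=\operatorname{Cov}(Z,Z')=K(\rho)+o(1)$ and $t=c_0/\sigma^2$. Then $|t|\le1/2$. The density of $(Z,Z')$ relative to the product of its marginals is
$$
\Xi(z,z')=\frac1{\sqrt{1-t^2}}\exp\Big(\frac{2tzz'-t^2(z^2+z'^2)}{2\sigma^2(1-t^2)}\Big)\le2\exp\Big(\frac{(c_0zz')_+}{\sigma^4}\Big).
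\tag{8.3}
$$
After division by $\bar W^2$, the two bounds in Proposition 7.3 become
$$
\iint\Xi(z,z')\,\mathbb E[\Phi^\pm(\mathbf Z)\mid Z=z,Z'=z']\,\mu^\pm(dz)\,\mu^\pm(dz').
\tag{8.4}
$$
For $C$ large in terms of $d$, the region $\max(|z|,|z'|)>C\sigma^2$ contributes $o(1)$, by (8.1) and the Gaussian tail bound. Hence the pairs that are not both $\kappa$-typical contribute at most
$$
CN^{-c(\kappa)}e^{Cv(T)}+o(1).
\tag{8.5}
$$

**Lemma 8.2.** *Fix $\omega,\omega'$ and the scales in $\mathbf Y$, and let $\mathbf h$ be the corresponding vector of values of $h_r$. Let $\Phi\ge0$ be a bounded continuous function multiplied by indicators of half-lines in single coordinates. Put $\mathbf s=\gamma\operatorname{Cov}(\mathbf h,h(\omega))$ and $\mathbf s'=\gamma\operatorname{Cov}(\mathbf h,h(\omega'))$. Then*
$$
\frac{\mathbb E[W(\omega)\Phi(\mathbf Y)]}{\bar W}\to\mathbb E\Phi(\mathbf h+\mathbf s),\qquad\frac{\mathbb E[W(\omega)W(\omega')\Phi(\mathbf Y)]}{\bar W^2}\to e^{\gamma^2K(\rho)}\,\mathbb E\Phi(\mathbf h+\mathbf s+\mathbf s').
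$$

*Proof.* Since (8.5) holds for every $\kappa$, we may restrict (8.4) to $z,z'=(\gamma+o(1))\sigma^2$. There $\Xi\to e^{\gamma^2K(\rho)}$. Because $\sigma\to\infty$, Gaussian regression shows that the conditional law of $\mathbf Z$ converges to the law of $\mathbf h+\mathbf s+\mathbf s'$. The function $\Phi$ is almost everywhere continuous for this law, which gives the second limit. The first is obtained by conditioning on $Z$ alone. ∎

### 8.2. Uniform second moment bounds

We choose positive constants $\kappa,\theta',\kappa',\alpha$ in this order, each sufficiently small in terms of $a$, $d$ and the preceding ones. Recall that $r_l=e^{-l}$, and let $l_*=\lfloor(1-\alpha)L\rfloor$. Define the barrier events
$$
G_l(\omega)=\{Y_{r_l}(\omega)\le(\gamma+\kappa)v(r_l)\}.
$$
For a fixed integer $l_0\ge1$, set
$$
u(\omega)=\frac{W(\omega)}{\bar W}\prod_{l=l_0}^{l_*}\mathbf 1_{G_l(\omega)} .
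$$

**Lemma 8.3.** *For $1\le l\le l_*$, we have $\mathbb E[W(\omega)\mathbf 1_{G_l(\omega)^c}]/\bar W\le Ce^{-cl}+N^{-c}$.*

*Proof.* For $l\le\theta L$, use the one-point form of Proposition 7.3 and Lemma 8.1. Given a $\kappa/2$-typical value of $Z$, the Gaussian that corresponds to $Y_{r_l}(\omega)$ has mean at most $(\gamma+\kappa/2)v(r_l)+o(1)$ and variance at most $v(r_l)+o(1)$. So it crosses the barrier with probability at most $Ce^{-cl}$.

For $l>\theta L$, use (8.1), (8.2), and the exponential Chebyshev inequality for $\gamma h_{r_*}(\omega)+\kappa h_{r_l}(\omega)$. This gives the bound $N^{a\kappa'-\kappa^2\theta/(2\pi^2)+o(1)}$, which suffices for small $\kappa'$. ∎

**Lemma 8.4.** *There is $d'<d$ such that*
$$
\mathbb E[u(\omega)u(\omega')]\le C_{l_0}(1-\rho^2)^{-d'/2}\qquad\text{if }1-\rho^2\ge N^{-\theta'}.
$$
*The integral of $\mathbb E[u(\omega)u(\omega')]$ over the remaining pairs tends to zero.*

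*Proof.* We take $d'=a^2+C\kappa$. The pairs with $1-\rho^2\le x$ have measure $O(x^{d/2})$, so the stated bound is integrable.

Suppose first that $1-\rho^2\ge N^{-\theta'}$, and use (8.4). For small $\theta'$ the error (8.5) is $o(1)$, so we may assume that $z$ and $z'$ are $\kappa$-typical. If $\rho<0$, then (8.3) gives $\Xi\le Ce^{\kappa^2v(T)}$. If $\rho>0$ and $T>r_{l_0}$, then $\Xi\le C_{l_0}$. Both bounds suffice.

If $\rho>0$ and $T\le r_{l_0}$, keep only the barrier $G_l(\omega)$ with $T\le r_l<eT$. The corresponding Gaussian has variance $v(T)+O(1)$. Its covariances with $Z$ and $Z'$ are also $v(T)+O(1)$. Since $v(T)/\sigma^2\le\kappa$, its conditional mean is at least $(2\gamma-C\kappa)v(T)-C$. The conditional probability of the barrier event is therefore at most $Ce^{-(\gamma^2/2-C\kappa)v(T)}$. Multiplying by $\Xi\le Ce^{(\gamma+\kappa)^2v(T)}$, we obtain
$$
Ce^{(\gamma^2/2+C\kappa)v(T)}\le CT^{-d'/2}.
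$$

Now suppose that $1-\rho^2<N^{-\theta'}$. By (8.1) and (8.2), we may bound $u(\omega)u(\omega')$ by $N^{a^2+o(1)}$ on the event that the barriers hold and $\pi Y_{r_*}\ge(a-\kappa')L$ at both points. If $\rho>0$, choose $l\le l_*$ with $r_l\asymp\max(T,r_*)$. The variable
$$
h_{r_*}(\omega)+h_{r_*}(\omega')-h_{r_l}(\omega)
$$
has variance at most $(2L-l)/\pi^2+O(1)$. On our event it is at least $2(a-\kappa')L/\pi-(\gamma+\kappa)l/\pi^2-O(1)$. The exponential Chebyshev inequality with parameter $\gamma$ gives
$$
\mathbb E[u(\omega)u(\omega')]\le N^{2a\kappa'+o(1)}(1-\rho^2)^{-d'/2}.
$$
For $\rho<0$, the same bound follows by using $h_{r_*}(\omega)+h_{r_*}(\omega')$, whose variance is at most $2L/\pi^2$. The integral over these pairs is at most $N^{2a\kappa'-\theta'(d-d')/2+o(1)}$, which tends to zero. ∎

### 8.3. Proof of Theorem 2.4

The formula for $\mathbb Eb_i(X)$ follows from Lemma 6.2 and Proposition 3.1. We next prove (2.2). For $n\ge l_0$, put
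$$
e_n(\omega)=e^{\gamma Y_{r_n}(\omega)-\gamma^2v(2r_n)/2},\qquad u_n(\omega)=e_n(\omega)\prod_{l=l_0}^n\mathbf 1_{G_l(\omega)} .
$$
Since $\gamma\ge0$, the function $u_n$ is bounded uniformly in $N$.

Set $r_\infty=0$. For $n,n'\in\{l_0,l_0+1,\dots,\infty\}$, shift the family $(h_r)_{r>0}$ by $\gamma$ times its covariance with $h_{r_n}(\omega)+h_{r_{n'}}(\omega')$. Let $p_{n,n'}$ be the probability that the shifted family satisfies the barrier inequalities at $\omega$ for $l_0\le l\le n$ and at $\omega'$ for $l_0\le l\le n'$. Define
$$
\Psi_{n,n'}(\omega,\omega')=e^{\gamma^2K(\rho e^{-(r_n+r_{n'})/2})}\,p_{n,n'} .
$$
For a fixed pair $(\omega,\omega')$, the shift at level $l$ is at most $\gamma v(r_l)+C$. So the inequality at that level fails with probability at most $Ce^{-cl}$, uniformly in $n$ and $n'$. Consequently $\Psi_{n,n}$ and $\Psi_{\infty,n}$ converge pointwise to $\Psi_{\infty,\infty}$.

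We also have
$$
\Psi_{n,n}\le C_{l_0}(1-\rho^2)^{-d'/2}
\tag{8.6}
$$
uniformly in $n$. This is immediate if $\rho<0$ or $T>r_{l_0}$. Otherwise choose $l\in[l_0,n]$ with $r_l\asymp\max(T,r_n)$. The exponential prefactor is at most $Ce^{\gamma^2v(r_l)}$, and the shift at level $l$ is $2\gamma v(r_l)+O(1)$. The Gaussian tail bound then gives (8.6), as in Lemma 8.4.

For fixed $(\omega,\omega')$, as $N\to\infty$,
$$
\mathbb E[u_n(\omega)u_n(\omega')]\to\Psi_{n,n},\qquad\mathbb E[u(\omega)u_n(\omega')]\to\Psi_{\infty,n},\qquad\limsup\mathbb E[u(\omega)u(\omega')]\le\Psi_{\infty,\infty}.
$$
The first limit follows from Proposition 4.1 and the Cameron–Martin formula. For the other two, discard the barriers in $u$ above a fixed level $l_1$, apply Lemma 8.2, and let $l_1\to\infty$. In the second limit, Lemma 8.3 and the boundedness of $u_n$ control the error. In the third, discarding barriers only increases the expectation.

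Lemma 8.4 and Fatou's lemma now give
$$
\limsup_{N\to\infty}\mathbb E\Big(\int_A(u-u_n)\,d\omega\Big)^2\le\iint_{A\times A}\big(\Psi_{\infty,\infty}-2\Psi_{\infty,n}+\Psi_{n,n}\big)\,d\omega\,d\omega' .
$$
The upper limit of the right side as $n\to\infty$ is at most zero. Here we use (8.6) and dominated convergence for $\Psi_{n,n}$, and Fatou's lemma for $\Psi_{\infty,n}$.

It remains to remove the barriers. Lemma 8.3 gives $\mathbb E|W/\bar W-u|\le Ce^{-cl_0}+o(1)$. Propositions 4.1 and 4.2 and the Cameron–Martin formula give $\limsup_N\mathbb E|e_n-u_n|\le Ce^{-cl_0}$, uniformly in $n$. Finally, by Propositions 3.1 and 6.3,
$$
\mathbb E\Big|\frac{b_i(X_A)}{\mathbb Eb_i(X)}-\int_A\frac{W(\omega)}{\bar W}\,d\omega\Big|\to0 .
$$
Letting $N\to\infty$, then $n\to\infty$, and then $l_0\to\infty$ proves (2.2).

To identify the limit, let
$$
\mathcal M^{(n)}(A)=\int_Ae^{\gamma h_{r_n}-\gamma^2v(2r_n)/2}\,d\omega .
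$$
A truncated exponential integral is a continuous functional on $L^2(S)$, and Proposition 4.2 controls the truncation error. By Section 5, therefore, $(\mathfrak n_N,\int_Ae_n)\Rightarrow(h,\mathcal M^{(n)}(A))$, jointly for finitely many $\gamma$ and $A$.

By (8.6), the variables $\mathcal M^{(n)}(S)$ lie within $Ce^{-cl_0}$ in $L^1$ of a sequence bounded in $L^2$. Hence they are uniformly integrable. The fields $h_{r_n}$ and $h$ are jointly Gaussian, and the covariance kernels of $h_{r_n}$ and $h-h_{r_n}$ converge in $L^2(S\times S)$ to $K(\rho)$ and $0$, respectively. Under these conditions, Shamov's approximation theorem [Sha16, Theorem 25] gives $\mathcal M^{(n)}(A)\to\mathcal M_\gamma(A)$ in $L^1$. Together with (2.2), this proves the theorem, including the joint convergence. ∎

### 8.4. Proof of Corollary 2.5

We have $b(X)-N=\sum_{i=0}^{N-1-k}(b_i(X)-1)-k$. Fix a small $\kappa>0$, and consider first the degrees with $|i-N/2|\ge\kappa L$. By Poincaré duality it suffices to treat those below $N/2$.

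On $\Omega_0$, Proposition 3.1(i) and (ii) give $b_i(X)=1$ whenever $i\le N/2-\varphi_0^2$. Only $N^{o(1)}$ degrees remain, and (6.2) applies to each of them. Hence
$$
\sum_{|i-N/2|\ge\kappa L}\mathbb E|b_i(X)-1|\le N^{d/2-c(\kappa)} .
$$
This is negligible compared with $\mathbb Eb_{\lfloor N/2\rfloor}(X)=N^{d/2+o(1)}$.

The case $a=0$ of (2.2) holds along every sequence $i=N/2+o(L)$. It follows that
$$
\lim_{\kappa\to0}\limsup_{N\to\infty}\max_{|i-N/2|\le\kappa L}\mathbb E\Big|\frac{b_i(X)}{\mathbb Eb_i(X)}-1\Big|=0 .
$$
Summing over the central degrees and letting $\kappa\to0$ completes the proof. ∎
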